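# An $\tilde O(r^{7/6}\sqrt{1+\kappa})$ Feasible Interior-Point Algorithm for $P_*(\kappa)$ Horizontal Linear Complementarity Problems of Coupling Rank $r$

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the $P_*(\kappa)$ horizontal linear complementarity problem with matrices $Q,R\in\mathbb R^{n\times n}$. We assume that $\kappa$ and vectors $\alpha,\beta\ge0$ with $\alpha+\beta>0$ are given, and let $r\ge1$ be the rank of $Q\,\mathrm{diag}(\beta)+R\,\mathrm{diag}(\alpha)$. This covers standard problems whose matrix is nonnegative diagonal plus rank $r$. The starting point is strictly feasible, and each of its complementarity products is at least half of their mean $\mu^0$.

We give a deterministic full-Newton step algorithm that reaches gap $\varepsilon$ in $\tilde O(r\sqrt{1+\kappa}\,\log\frac{2n\mu^0}{\varepsilon})$ iterations. If all auxiliary linear systems are counted, the factor $r$ becomes $\min\{r^{7/6},r^{2/3}n^{1/3}\}$. Here $\tilde O$ hides powers of $\log(2n(1+\kappa))$. The bound thus combines a square-root dependence on $\kappa$ with a polylogarithmic dependence on the dimension.

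**Keywords:** Horizontal linear complementarity problem (HLCP); Interior-point method (IPM); Full-Newton step; Handicap; Low rank

## Introduction

For $Q,R\in\mathbb R^{n\times n}$ and $b\in\mathbb R^n$, the horizontal linear complementarity problem (HLCP) asks for vectors $x,s$ with

$$Qx+Rs=b,\qquad x,s\ge0,\qquad x^Ts=0.$$

Let $\mathcal L=\{(\Delta x,\Delta s):Q\Delta x+R\Delta s=0\}$. The pair $(Q,R)$ belongs to $P_*(\kappa)$ if every element of $\mathcal L$ satisfies

$$\Delta x^T\Delta s\ge-4\kappa\sum_i\max\{\Delta x_i\Delta s_i,0\}.\tag{1}$$

Interior-point methods for this class go back to Kojima et al. [2]. For the standard problem ($R=-I$), Miao [3] obtained a rate of $O((1+\kappa)\sqrt n)$ iterations per halving of the gap. Mansouri and Asadi [1] proved that full Newton steps solve the HLCP in $\sqrt{8n}(1+2\sqrt2\kappa)\log(n\mu^0/\varepsilon)$ iterations. Recently Ma, Végh and Vladu [4] improved the rate for the standard problem to

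$$O\big(\min\{(1+\kappa)\sqrt n,\ n^{9/8}\sqrt{1+\kappa}\}\big).\tag{2}$$

E.-Nagy and Végh [5] showed that $\kappa$ may be replaced by its best value under row scaling, at a higher polynomial cost in the other parameters.

All these bounds are polynomial in $n$, even for data of low rank. Gordon [6] exploits low rank in monotone problems to make each iteration cheaper, but keeps the factor $\sqrt n$. In linear optimization, Vaidya [7] replaced $\sqrt n$ by the rank, and Lee and Sidford [8] replaced it by the square root of the rank, up to logarithms. Their analyses rely on convexity, which is lost when $\kappa>0$.

In this paper we prove a rank-dependent bound for every $\kappa$ and retain the factor $\sqrt{1+\kappa}$. Fix $\alpha,\beta\in\mathbb R^n_+$ with $\alpha+\beta>0$, and define the *coupling rank* by

$$r=\operatorname{rank}N,\qquad N=Q\,\mathrm{diag}(\beta)+R\,\mathrm{diag}(\alpha).$$

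One can always take $r=\min\{\operatorname{rank}Q,\operatorname{rank}R\}$. If $R=-I$, one can take $r=\operatorname{rank}(Q-D)$ for any given nonnegative diagonal $D$. We assume $r\ge1$, since for $r=0$ the problem splits into scalar problems.

Up to logarithms, our algorithm needs $r\sqrt{1+\kappa}$ iterations and $\min\{r^{7/6},r^{2/3}n^{1/3}\}\sqrt{1+\kappa}$ linear systems per halving of the gap (Theorem 3.1). The latter quantity is at most $n\sqrt{1+\kappa}$, so it is below the second term of (2) at every rank. It is below the first term, and hence the bound of [1], whenever $r^{7/3}<(1+\kappa)n$. For full rank and small $\kappa$, the bound of [1] remains better.

Several of our tools are borrowed:

- The determinants in our potential are variants of volumetric and Lewis-weight barriers [7, 8].
- The fixed-point iterations follow Cohen and Peng [9], and the use of high powers follows self-regular methods [10].
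- The telescoping determinant in Lemma 2.2 comes from online row sampling [11].
- Lemma 1.6 adapts the width reduction of Christiano et al. [12]. Lewis weights were used to obtain cube-root bounds in the rank for regression in [13].

The two main new ingredients are a comparison direction along which large relative moves lower the potential, and moving ceilings that keep the total weight of order $r$ up to logarithms.

Products, quotients, powers and maxima of vectors are componentwise, and $e$ is the all-one vector. We write $X=\mathrm{diag}(x)$, $S=\mathrm{diag}(s)$ and $\|a\|_\pi^2=\sum_i\pi_ia_i^2$. The $i$th row of a matrix $F$, written as a column, is $F_i$. The set of feasible pairs with $x,s>0$ is $\mathcal F^0$. Arithmetic, including roots, is exact.

## Materials and Methods

### 1. The Newton Step and the Coupling Rank

For $(x,s)\in\mathcal F^0$ and $a\in\mathbb R^n$, the Newton system

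$$Q\Delta x+R\Delta s=0,\qquad s\Delta x+x\Delta s=xs\,a\tag{3}$$

has a unique solution [1, Lemma 1.3]. Hence $\dim\mathcal L=n$, and $QX-RS$ is nonsingular. Put

$$h=\alpha x+\beta s,\qquad \xi=\frac{xs}{h},\qquad\gamma=\frac{\alpha x}{h},$$

$$u=\frac{\Delta x}{x},\qquad v=\frac{\Delta s}{s},\qquad z=\frac{\beta\Delta s-\alpha\Delta x}{h}=(e-\gamma)v-\gamma u.$$

Then $0\le\gamma\le e$, $a=u+v$, and

$$u=(e-\gamma)a-z,\qquad v=\gamma a+z.\tag{4}$$

Substitution in (3) gives $z=Za$, where $Z=(QX-RS)^{-1}N\,\mathrm{diag}(\xi)$.

On $\mathcal L$, the map $(\Delta x,\Delta s)\mapsto\beta\Delta s-\alpha\Delta x$ has kernel $\{(\beta t,\alpha t):Nt=0\}$, so its image has dimension $r$. Let the columns of $A\in\mathbb R^{n\times r}$ span this image, and let those of $B\in\mathbb R^{n\times r}$ span the row space of $N$. Then $z=(Ak)/h$ for some $k\in\mathbb R^r$, and $z$ depends on $a$ only through $B^T(\xi a)$.

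Inside the space $\{\beta\Delta s-\alpha\Delta x\in\operatorname{range}A\}$, the subspace $\mathcal L$ is defined by $r$ equations. We compute these equations, $A$ and $B$ once, in $O(n^3)$ operations. By (4), system (3) then reduces to a system of order $r$ for $k$, and $Z$ is obtained in factored form in $O(nr^2)$ operations.

By a *solve* we mean forming and factoring one matrix of order at most $r+1$ and applying the factorization to $O(n)$ vectors. A solve costs $O(nr^2)$ operations, as does the Newton system. We count every solve, including those that compute leverage scores.

### 2. Weighted Projections

For $F$ of full column rank and $\pi>0$, define

$$G_F(\pi)=\sum_i\frac{F_iF_i^T}{\pi_i},\qquad q^F_i(\pi)=\sqrt{F_i^TG_F(\pi)^{-1}F_i},\qquad\varphi_F(\pi)=-\log\det G_F(\pi).$$

We use three standard facts.

**(P1)** The map $q^F$ is nondecreasing and homogeneous of degree $1/2$, and $(q^F)^2\le\pi$.

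**(P2)** The function $\varphi_F$ has gradient $(q^F/\pi)^2$. It is concave, being the minimum of $\log\det(V^T\mathrm{diag}(\pi)V)$ over all $V$ with $F^TV=I$.

**(P3)** The projection $\Pi=\mathrm{diag}(\pi)^{-1}FG_F(\pi)^{-1}F^T$ satisfies

$$F^T\Pi a=F^Ta,\qquad\|\Pi a\|_\pi\le\|a\|_\pi,\qquad|(\Pi a)_i|\le\frac{q_i^F(\pi)}{\pi_i}\|a\|_\pi .$$

### 3. Proximity Measure and Potential

The parameters are

$$K=\sqrt{1+\kappa},\quad U=C_0n(1+\kappa),\quad p=\lceil10\log_2U\rceil,\quad\rho=Krp^4,\quad\omega=r^{-1/2}.$$

The letter $C$ denotes absolute constants that do not depend on $C_0$. The absolute constant $C_0$ is chosen last, so large that the finitely many inequalities of the forms $C\le p^{1/3}$ and $Cp^{20}\le U$ used below hold.

A *state* consists of $(x,s)\in\mathcal F^0$, a number $\mu>0$, *ceilings* $\bar w,\bar h\in\mathbb R^n_{++}$, a positive definite $E\in\mathbb R^{r\times r}$, and $Y\in\mathbb R^{n\times r}$ with all $\|Y_i\|\le1$. We put

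$$w=\frac{xs}{\mu},\qquad f_i=\frac{A_i}{h_iw_i^{1/p}},\qquad g_i=\xi_iw_i^{1/p}B_i,\qquad\ell_i=f_i^TEf_i .$$

The proximity measure is

$$\Theta=\sum_i\theta_i,\qquad\theta_i=\Big(\frac{w_i}{\bar w_i}\Big)^p+w_i\Big(\frac{h_i}{\bar h_i}\Big)^p+\frac{(r/n)^2}{w_i}.$$

With $y_i=\theta_i+w_i+w_i\ell_i+\ell_i^p$, the potential is

$$\Phi=\sum_i(1+\|Y_i\|^2)y_i-\log\det E-2\omega\log\Big|\det\sum_ig_iY_i^T\Big|.$$

Note that $y_i\ge 2r/n$.

A state is *regular* if $\Theta\le U^2$ and $e^Tw\le U^2$. It is *good* if $\Theta\le18\rho$ and $e^Tw\le rp^2$. Good states are regular. Since $2^p\ge U^{10}$, a regular state satisfies

$$U^{-4}\le w_i\le U^2,\quad\tfrac12\le w_i^{1/p}\le2,\quad2p\,2^{-p}\le w_i,\quad w\le2\bar w,\quad h\le2\bar h.\tag{5}$$

Finally, let

$$H_0=\sum_iw_if_if_i^T,\qquad H=H_0+\sum_ip\,\ell_i^{p-1}f_if_i^T,$$

$$J=\{i:\ f_i^TH_0^{-1}f_i\ge\tfrac14\ \text{ or }\ w_i\le r/n\}.$$

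We call $E$ *balanced* if $\frac14E^{-1}\preceq H\preceq2E^{-1}$. The set $J$ contains the indices whose weights are allowed to grow.

### 4. The Algorithm

We assume a starting point with

$$(x^0,s^0)\in\mathcal F^0,\qquad(x^0)^Ts^0=n\mu^0,\qquad x^0s^0\ge\tfrac12\mu^0e.\tag{6}$$

The starting condition in the analysis of [1] implies (6).

A *refresh* consists of three operations, in this order.

1. For $i\in J$, *reset* the ceilings to $\bar w_i=2w_i$ and $\bar h_i=2h_i$. For $i\notin J$, replace $\bar w_i$ by $\min\{\bar w_i,2w_i\}$.
2. Let $g$ be the matrix with rows $g_i^T$, and let $\mathcal T(\pi)=\max\{y,\sqrt\omega\,q^g(\pi)\}$. Starting from $\pi=\max\{y,\omega e\}$, replace $\pi$ by $\mathcal T(\pi)$ until $\mathcal T(\pi)\ge(1-U^{-4})\pi$.
3. Set $Y_i=\sqrt\omega\,G_g(\pi)^{-1/2}g_i/\pi_i$.

Only the norms $\|Y_i\|$ enter the computation, so no matrix square root has to be formed.

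> **Input:** $\varepsilon>0$; $\kappa,\alpha,\beta$; a pair $(x^0,s^0)$ satisfying (6).
>
> **Initialize:** $(x,s):=(x^0,s^0)$; $\mu:=n\mu^0/r$; $\bar w:=2w$; $\bar h:=2h$; $E:=(\sum_jf_jf_j^T)^{-1}$; $Y_i:=(\sum_jg_jg_j^T)^{-1/2}g_i$.
>
> **While** $x^Ts>\varepsilon$, perform one iteration:
>
> - If $E$ is not balanced, correct it as in Lemma 1.1.
> - Otherwise refresh, and then:
>   - if $\Theta\le\rho$, multiply $\mu$ and $\bar w$ by $1-1/p$;
>   - if $\Theta>\rho$, compute $\bar a$ as in Lemma 1.6, solve (3) with $a=p^{-8}\bar a$, and set $(x,s):=(x+\Delta x,s+\Delta s)$.

**Figure 1.** The full-Newton step algorithm with moving ceilings.

## Results

### 1. Feasibility and Descent at Fixed $\mu$

We first treat the auxiliary updates. We then show that a useful right-hand side for (3) exists and can be computed.

**Lemma 1.1** (a) If $E$ is not balanced, a rank-one correction found with $O(1)$ solves lowers $\Phi$ by at least $1/(30p)$.

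(b) In a regular state with balanced $E$, we have $\ell\le e$, $\sum_i(w_i\ell_i+\ell_i^p)\le2r$, and $\ell_i\le\frac12$ for $i\notin J$. Moreover, every $z=Za$ satisfies

$$\|z\|_\infty^2\le Cp\|z\|_y^2,\qquad|z_i|\le2\|z\|_w\quad(i\notin J).\tag{7}$$

**Proof:** (a) Symmetric factorizations of $2E^{-1}-H$ and $H-\frac14E^{-1}$ yield $k$ with $k^TE^{-1}k=1$ and either $k^THk>2$ or $k^THk<\frac14$. Replace $E$ by $E+\tau kk^T$, where $\tau=-1/(10p)$ in the first case and $\tau=1/(10p)$ in the second.

The matrix stays positive definite, and its determinant is multiplied by $1+\tau$. Since $(f_i^Tk)^2\le\ell_i$, the mean value theorem shows that $y_i$ changes by $\tau(f_i^Tk)^2(w_i+p\ell_i^{p-1})$ times a factor in $[0.9,1.11]$. So $\Phi$ changes by at most $(-1.8+1.02)|\tau|$ in the first case, and by at most $(0.56-0.98)\tau$ in the second.

(b) From $H\preceq2E^{-1}$ we get $p\ell_i^p\le2$, $\operatorname{tr}(EH)\le2r$ and $\ell_i\le2f_i^TH_0^{-1}f_i$. These give the first three claims.

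Write $z_i=w_i^{1/p}f_i^Tk$. Then $(f_i^Tk)^2\le\ell_i\,k^TE^{-1}k\le4k^THk$. Distinguishing $\ell_j\ge\frac12$ from $\ell_j<\frac12$ and using (5), we find $w_j+p\ell_j^{p-1}\le2py_j$. This proves the first part of (7). For $i\notin J$, we have $z_i^2\le4(f_i^Tk)^2\le k^TH_0k\le4\|z\|_w^2$. □

**Lemma 1.2** A refresh of a good state with balanced $E$ takes $O(p)$ solves and raises each of $\Theta$ and $\Phi$ by at most $1/U$. Afterwards $\|Y_i\|\le1$, $e^T\pi\le U^2$, and

$$y_i\le\pi_i\le2(y_i+\pi_i\|Y_i\|^2),\qquad\sum_i\pi_i\|Y_i\|^2=\sqrt r.\tag{8}$$

**Proof:** The new ceilings raise $\theta_i$ by at most $2^{-p}(1+w_i)$. Hence they raise $\Theta$ and $\Phi$ by at most $U^{-2}$.

By (P1), the starting vector satisfies $\pi/n\le\mathcal T(\pi)\le\pi$. Also by (P1), $\tau\pi\le\mathcal T(\pi)\le\pi$ implies $\sqrt\tau\,\mathcal T(\pi)\le\mathcal T(\mathcal T(\pi))\le\mathcal T(\pi)$. So the iteration stops after $O(p)$ rounds, with $y\le\mathcal T(\pi)\le\pi$ and $e^T\pi\le e^Ty+n\le U^2$.

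Now $\|Y_i\|=\sqrt\omega\,q_i^g(\pi)/\pi_i\le1$. By the stopping rule, each $i$ has $y_i\ge(1-U^{-4})\pi_i$ or $\|Y_i\|\ge1-U^{-4}$. Moreover $\sum_i\pi_iY_iY_i^T=\omega I$. This proves (8).

Let $Y'$ be the previous matrix, and put $P=\sum_i\pi_iY_i'Y_i'^T$. The Cauchy–Binet formula and the Cauchy–Schwarz inequality give $\det(\sum_ig_iY_i'^T)^2\le\det G_g(\pi)\det P$. Hence

$$\sum_iy_i\|Y_i'\|^2-2\omega\log\Big|\det\sum_ig_iY_i'^T\Big|\ \ge\ \operatorname{tr}P-\omega\log\det P+\omega\varphi_g(\pi)-e^T(\pi-y).$$

The right side is smallest at $P=\omega I$. For the new $Y$, the left side exceeds this smallest value by exactly $\sum_i(\pi_i-y_i)(1-\|Y_i\|^2)$, which is at most $2U^{-2}$. □

In the rest of this section we consider a good state with balanced $E$, just after a refresh. Let $\partial$ denote the first-order change along a solution of (3), with $\mu,E,Y,\bar w,\bar h$ fixed. Thus

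$$\partial\log w=u+v,\qquad\partial\log h=\gamma u+(e-\gamma)v,\qquad\partial\log\xi=(e-\gamma)u+\gamma v .$$

Define the linear and quadratic forms

$$\Lambda(a)=\sum_i(1+\|Y_i\|^2)\,\partial y_i-2\sum_i\pi_i\|Y_i\|^2\,\partial\log(\xi_iw_i^{1/p}),$$

$$\mathcal E(a)=\|a\|_\pi^2+\|Za\|_\pi^2 .$$

**Lemma 1.3** If $\|u\|_\infty,\|v\|_\infty\le1/p$, the full step is strictly feasible, and

$$\Phi^+-\Phi\le\Lambda(a)+Cp^2\mathcal E(a).$$

**Proof:** Strict feasibility follows from $x^+=x(e+u)$ and $s^+=s(e+v)$. Put $m=\max\{|u|,|v|\}$, so that $m\le|a|+|z|$ by (4).

The changes in $\log w_i$ and $\log h_i$ differ from their first-order parts by $O(m_i^2)$. Each summand of $y_i$ is a monomial in $w_i$ and $h_i$ with exponents $O(p)$. Therefore $y_i^+\le y_i+\partial y_i+Cp^2y_im_i^2$.

For the determinant, write $g_i^+=\tau_ig_i$ and $k_i=G_g(\pi)^{-1/2}g_i/\sqrt{\pi_i}$. Then $\sum_ik_ik_i^T=I$ and $\omega\|k_i\|^2=\pi_i\|Y_i\|^2$. The step multiplies $\det\sum_ig_iY_i^T$ by $\det\sum_i\tau_ik_ik_i^T$. Applying concavity of the logarithm to each eigenvalue gives the Ball–Barthe inequality

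$$\log\det\sum_i\tau_ik_ik_i^T\ge\sum_i\|k_i\|^2\log\tau_i .$$

Since $\log\tau_i=\partial\log(\xi_iw_i^{1/p})+O(m_i^2)$ and $y\le\pi$, the claim follows. □

The next lemma supplies the comparison direction. It is used only in the analysis.

**Lemma 1.4** Let $\eta=1/(4p)$ and $\sigma\in\{-1,1\}^n$. There are $d\ge0$ and a solution of (3), for some $a$, such that for each $i$

$$\sigma_i(u_i,v_i)\in\{(-1+\eta d_i,\,-1-d_i),\ (-1-d_i,\,-1+\eta d_i)\}.\tag{9}$$

They satisfy

$$\|e+d\|_w\le CKp\sqrt{e^Tw},\qquad\eta d_i-1\le|z_i|\le1+d_i.\tag{10}$$

**Proof:** Make the invertible affine substitution

$$\sigma_i(u_i,v_i)=(-1,-1)+d_i'(\eta,-1)+d_i''(-1,\eta).$$

It turns $\mathcal L$ into an $n$-dimensional affine space of pairs $(d',d'')$. A direction $(d',d'')$ of this space corresponds to an element of $\mathcal L$ with

$$uv=(1+\eta^2)d'd''-\eta(d'^2+d''^2).$$

If $d'd''\le0$, then (1) forces $d'=d''=0$. Hence the affine space is the graph of a map $d''=Md'+d^0$, and $M$ reverses the sign of no nonzero vector. Such a matrix is a P-matrix, and every LCP with a P-matrix is solvable [14, Section 3.3]. We may therefore choose $d',d''\ge0$ in the affine space with $d'd''=0$. Then $d=d'+d''$ satisfies (9).

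By (9),

$$u_iv_i=(1+d_i)(1-\eta d_i)\le\frac1\eta-\frac\eta2d_i^2 .$$

As $\Delta x\Delta s=\mu wuv$, inequality (1) yields $\frac\eta2\|d\|_w^2\le(1+4\kappa)e^Tw/\eta$. The bounds on $z_i$ follow by substituting (9) in $z_i=(1-\gamma_i)v_i-\gamma_iu_i$. □

**Lemma 1.5** If $\Theta>\rho$, there is $a^*$ with $\Lambda(a^*)=-p^{-5}$, $\mathcal E(a^*)\le1$ and $\|a^*\|_\infty\le1$.

**Proof:** Apply Lemma 1.4 with $\sigma_i=-1$ on $J$ and $\sigma_i=1$ off $J$. Consider the first-order changes of the logarithms of

$$w_i,\qquad w_i^p,\qquad w_ih_i^p,\qquad w_i^2h_i^{2p},\qquad\xi_iw_i^{1/p}.$$

Each has the form $c_1u_i+c_2v_i$ with $c_1+c_2\ge1$ and

$$\min\{c_1,c_2\}\ge\frac{c_1+c_2}{p+2}\ge2\eta(c_1+c_2).$$

Hence (9) gives $\sigma_i(c_1u_i+c_2v_i)\le-(1+\eta d_i)$.

It follows that the following quantities decrease at a relative rate of at least $1+\eta d_i$:

- off $J$, the first two summands of $\theta_i$;
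- on $J$, the third summand of $\theta_i$, the term $\ell_i^p$, and $1/(\xi_iw_i^{1/p})$.

Every other summand of $y_i$ is at most $w_i$ and has first-order change at most $Cw_i(1+d_i)$. On $J$, this holds because the ceilings have just been reset and $2p\,2^{-p}\le w_i$. Off $J$, it holds because $w_i>r/n$ and $\ell_i\le\frac12$. For $w_i$ and $w_i\ell_i$, it follows from $\ell_i\le1$.

The first two summands of $\theta_i$ are thus accounted for on both sets, as are the others, and

$$\Lambda(a)\le-\sum_i(y_i+\pi_i\|Y_i\|^2)(1+\eta d_i)+C\sum_iw_i(1+d_i)+C\sum_{i\notin J}\pi_i\|Y_i\|^2(1+d_i).$$

By (10) and $e^Tw\le rp^2$, we have $\|e+d\|_w\le CKp^2\sqrt r$. So the second sum is at most $CKrp^3$. For $i\notin J$, (7) and (10) give

$$1+d_i\le Cp(1+\|z\|_w)\le CKp^3\sqrt r .$$

By (8), the third sum is therefore also at most $CKrp^3$. The first sum is at least $\Theta>Krp^4$. Using (8) once more, we obtain

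$$\Gamma:=-\Lambda(a)\ge\frac{\Sigma}{16p},\qquad\text{where }\ \Sigma=\sum_i\pi_i(1+d_i)\ge1 .$$

Let $\bar d=1+\|d\|_\infty$. Then $\|a\|_\infty\le2\bar d$ and $\mathcal E(a)\le5\bar d\,\Sigma$. By (10) and (7),

$$\bar d\le Cp(1+\|z\|_\infty)\le Cp^{3/2}\sqrt{\bar d\,\Sigma}.$$

Thus $\bar d\le Cp^3\Sigma\le Cp^4\Gamma$. The vector $a^*=a/(p^5\Gamma)$ has the required properties. □

The next lemma finds a comparable vector by least squares. Put $\nu=\min\{\sqrt r,\,n/r\}$.

**Lemma 1.6** If $\Theta>\rho$, then $O(p\nu^{1/3})$ solves suffice to compute $\bar a$ with

$$\Lambda(\bar a)=-p^{-5},\qquad\mathcal E(\bar a)\le32,\qquad\|\bar a\|_\infty\le p .$$

**Proof:** Write $\Lambda(a)=c^Ta$, and let $\mathcal A=\{a:c^Ta=-p^{-5}\}$. Let $F^0=\mathrm{diag}(\xi)B$. Let $F$ be $F^0$ with the column $c$ appended if $c\notin\operatorname{range}F^0$, and $F=F^0$ otherwise. Put $L=p\nu$ and $T=\lceil L^{1/3}\rceil$.

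We maintain a nondecreasing vector $\lambda$, initially $e/n$, and write $\hat\pi=\pi+\lambda$ and $|\lambda|=e^T\lambda$. Repeat the following steps until $T$ vectors have been recorded.

1. While $q^F(\hat\pi)\not\le2\sqrt L\,\hat\pi$, raise $\lambda$ so that $\hat\pi$ becomes $\max\{\hat\pi,q^F(\hat\pi)/\sqrt L\}$.
2. Let $a$ minimize $\mathcal E(a)+\|a\|_\lambda^2$ on $\mathcal A$. Let $a'$ agree with $a$ where $|a_i|>T$ and vanish elsewhere.
3. If $\|a'\|_{\hat\pi}^2>T^2/L$, raise $\lambda$ so that $\hat\pi$ doubles on the support of $a'$.
4. Otherwise record $\hat a=a-a'+\Pi a'$, where $\Pi$ is the projection (P3) for $F$ and $\hat\pi$. Multiply each $\lambda_i$ by $1+|\hat a_i|/(3T)$.

The output $\bar a$ is the mean of the recorded vectors. The minimum value in step 2, which we call the energy, never decreases. By Lemma 1.5, it is at most $1+|\lambda|$.

*Step 1.* The ratio $\max_iq_i^F(\hat\pi)/(\sqrt L\hat\pi_i)$ is at most $\sqrt n$. By (P1), each round reduces it to at most its square root. So the loop takes $O(\log p)$ solves.

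During a round, move $\hat\pi$ linearly to its new value. Along this segment, the partial derivative of $\varphi_F$ is at least $L$ in every coordinate that changes. Thus $\varphi_F$ grows by at least $L$ times the increase of $|\lambda|$.

On the other hand, $\|Y_i\|\le1$ and (5) give $(q_i^{F^0}(\pi)/\pi_i)^2\le16\sqrt r$. By (P1), this quantity is also at most $1/\pi_i\le n/r$. Hence (P2) yields

$$\varphi_{F^0}(\hat\pi)-\varphi_{F^0}(\pi)\le16\nu|\lambda| .$$

Appending $c$ multiplies $\det G_{F^0}(\pi)$ by $\min_k\|c-F^0k\|^2_{1/\pi}$. Since $\hat\pi\le(1+n|\lambda|)\pi$, we get

$$\varphi_F(\hat\pi)-\varphi_F(\pi)\le16\nu|\lambda|+\log(1+n|\lambda|).$$

No step lowers $\varphi_F$. So all executions of step 1 together add at most $1+17|\lambda|/p$ to $|\lambda|$.

*Step 3.* At any $\tilde a\in\mathcal A$, the old objective exceeds the old energy by at least $\|\tilde a-a\|_{\hat\pi}^2$. Since $(\tilde a_i-a_i)^2+\tilde a_i^2\ge a_i^2/2$, doubling raises the energy by at least

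$$\tfrac12\|a'\|_{\hat\pi}^2>\frac{T^2}{2L}.$$

It raises $|\lambda|$ by at most $\|a'\|_{\hat\pi}^2/T^2$. All doublings together therefore add at most $2(1+|\lambda|)/T^2$ to $|\lambda|$.

*Step 4.* By (P3), we have $\hat a\in\mathcal A$, $Z\hat a=Za$, $\|\hat a\|_\infty\le3T$ and $\|\hat a\|_{\hat\pi}\le2\|a\|_{\hat\pi}$. Hence

$$\mathcal E(\hat a)+\|\hat a\|_\lambda^2\le4(1+|\lambda|)\le8|\lambda| .$$

By the Cauchy–Schwarz inequality, the update multiplies $|\lambda|$ by at most $1+1/T$.

Combining the three estimates, at all times

$$|\lambda|\le3\Big(2+\frac{17|\lambda|}{p}+\frac{2(1+|\lambda|)}{T^2}\Big).$$

Since $T\ge p^{1/3}$ and $p$ is large, this gives $|\lambda|\le7$. The energy is then at most $8$, so there are at most $16L/T^2\le16T$ doublings. The matrix in step 2 is diagonal plus rank at most $r$, so that step takes $O(1)$ solves. The total is $O(T\log p)=O(p\nu^{1/3})$.

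Every recorded vector has $\mathcal E(\hat a)\le32$, and so does their mean. Finally, $1+\tau\ge2^\tau$ on $[0,1]$, so at the end $7\ge\lambda_i\ge2^{|\bar a_i|/3}/n$. Thus $|\bar a_i|\le3\log_2(7n)\le p$. □

**Corollary 1.7** The full Newton step in Figure 1 is strictly feasible and lowers $\Phi$ by at least $\frac12p^{-13}$. It at most doubles $\Theta$ and $e^Tw$.

**Proof:** By (7) and (8), $\|Z\bar a\|_\infty\le C\sqrt p$. For $a=p^{-8}\bar a$, (4) therefore gives $\|u\|_\infty,\|v\|_\infty\le2p^{-7}$, which implies the last claim. By Lemma 1.3, the step is strictly feasible and $\Phi^+-\Phi\le-p^{-13}+Cp^{-14}$. □

### 2. Updating the Barrier Parameter and the Ceilings

Number the states $t=0,1,\dots$, counting each correction, refresh, $\mu$-update and Newton step as one transition. A *stage* is a maximal run of states with the same $\mu$.

**Lemma 2.1** Any two regular states $t$ and $t'$ satisfy

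$$\frac{h_i(t)}{h_i(t')},\ \frac{\xi_i(t)}{\xi_i(t')}\ \le\ U^7\max\Big\{1,\frac{\mu(t)}{\mu(t')}\Big\}.$$

**Proof:** Let $(x,s)$ and $(x',s')$ be the two pairs. Since $(x-x')(s-s')\le xs+x's'$, inequality (1) gives

$$x^Ts'+x'^Ts\le(1+4\kappa)(x^Ts+x'^Ts').$$

Dividing by $x_i's_i'\ge U^{-4}\mu(t')$ proves the stated bound for $x_i/x_i'$ and $s_i/s_i'$. Both $h_i$ and $\xi_i=(\alpha_i/s_i+\beta_i/x_i)^{-1}$ are nondecreasing and homogeneous of degree one in $(x_i,s_i)$. □

Resets allow weights to grow arbitrarily often. The next lemma shows that their sum nevertheless stays small.

**Lemma 2.2** If the states $0,\dots,t$ are regular, then $e^Tw(t)\le Crp$.

**Proof:** Let $t_i\le t$ be the state produced by the last reset of index $i$, where initialization counts as a reset. After $t_i$, the ceiling $\bar h_i$ is constant and $\bar w_i/\mu$ does not increase. Moreover, $\bar w_i\le2w_i$ initially and after every refresh. By (5), whenever $t_j\le t_i$ we therefore have

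$$h_j(t_i)\le4h_j(t_j),\qquad w_j(t)\le4\,\frac{\mu(t)}{\mu(t_i)}\,w_j(t_i).\tag{11}$$

Taking $j=i$ bounds the contributions of three groups of indices to $e^Tw(t)$:

- those with $t_i=0$ contribute at most $4e^Tw(0)=4r$;
- those with $w_i(t_i)\le r/n$ contribute at most $4r$;
- those with $\mu(t_i)>U^3\mu(t)$ contribute at most $4n/U\le4$.

Renumber the remaining indices as $1,\dots,n'$, with $t_1\le\dots\le t_{n'}$. Put

$$k_i=\frac{A_i}{h_i(t_i)},\qquad M_0=U^{-24}\sum_{j=1}^n\frac{A_jA_j^T}{h_j(t)^2},\qquad M_i=M_{i-1}+w_i(t)k_ik_i^T .$$

By (5) and (11), $M_i-M_0\preceq256H_0(t_i)$. Lemma 2.1 gives $h(t_i)\le U^{10}h(t)$, so (5) also yields $M_0\preceq4H_0(t_i)$.

Index $i$ was reset because $f_i^TH_0^{-1}f_i\ge\frac14$ at $t_i$. Hence $k_i^TM_i^{-1}k_i\ge1/C$, and

$$w_i(t)\le Cw_i(t)k_i^TM_i^{-1}k_i=C\Big(1-\frac{\det M_{i-1}}{\det M_i}\Big)\le C\log\frac{\det M_i}{\det M_{i-1}} .$$

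By Lemma 2.1 again, $h_i(t)\le U^7h_i(t_i)$, so $M_{n'}\preceq U^{41}M_0$. Summing over $i$ gives $\sum_{i\le n'}w_i(t)\le Cr\log U$. □

**Lemma 2.3** Suppose that the states before $t$ are good and that state $t$ is regular. If $t_0$ is the first state of the stage containing $t$, then

$$\Theta(t)+\Phi(t_0)-\Phi(t)\le17\rho .$$

**Proof:** Define

$$\mathcal D=\log\det\sum_i\frac{A_iA_i^T}{h_i^2}-\omega\log\det\sum_i\xi_i^2B_iB_i^T .$$

In any state, $\operatorname{tr}(EH_0)-\log\det E\ge\log\det H_0$. Since $\|Y_i\|\le1$, we also have $\det(\sum_ig_iY_i^T)^2\le n^r\det\sum_ig_ig_i^T$. With (5) and Lemma 2.1, these inequalities give

$$\Phi(t)\ge\Theta(t)+\mathcal D(t)-Crp\ge\Theta(t)+\mathcal D(t_0)-Crp .$$

As $Crp^2\le\rho$, it suffices to prove

$$\Phi(t_0)\le\mathcal D(t_0)+16\rho+Crp^2.\tag{12}$$

Let $t_0=0$. By (6), $\Theta\le2r+1$. Also $e^Tw=e^T\ell=r$ and $\ell\le e$. So (12) follows from the initial choice of $E$ and $Y$.

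Let $t_0>0$. The preceding state is good and refreshed, with balanced $E$ and $\Theta\le\rho$. In that state,

$$E^{-1}\preceq4H\preceq U^3\sum_i\frac{A_iA_i^T}{h_i^2},$$

$$\det\Big(\sum_ig_iY_i^T\Big)^2=\omega^r\det G_g(\pi)\ge U^{-4r}\det\sum_i\xi_i^2B_iB_i^T .$$

So the two determinant terms of $\Phi$ sum to at most $\mathcal D+Crp$. The $\mu$-update raises neither of them and leaves $\mathcal D$ unchanged. It multiplies $\Theta$ by at most $(1-1/p)^{-2p}\le8$, and it leaves $\sum_i(y_i-\theta_i)\le Crp^2$. This proves (12). □

### 3. Complexity Analysis

We show by induction that every state is good. The initial state is good, as seen in the proof of Lemma 2.3.

Suppose that all states before $t$ are good. By Lemma 1.2 and Corollary 1.7, the transition to $t$ is well defined. It multiplies $\Theta$ and $e^Tw$ by at most $8$, or adds at most $1/U$ to $\Theta$. So state $t$ is regular, and Lemma 2.2 gives $e^Tw(t)\le rp^2$.

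Within a stage, every iteration but the last is either a correction of $E$ or a refresh followed by a Newton step. By Lemmas 1.1 and 1.2 and Corollary 1.7, such an iteration lowers $\Phi$ by at least

$$\tfrac12p^{-13}-1/U\ge\tfrac13p^{-13}.$$

Therefore $\Phi(t)\le\Phi(t_0)+1/U$, and Lemma 2.3 gives $\Theta(t)\le18\rho$. This completes the induction.

Lemma 2.3 also shows that $\Phi$ falls by at most $17\rho$ during a stage. So a stage has at most $51\rho p^{13}+1$ iterations, each using $O(p\nu^{1/3})$ solves. After $j$ updates of $\mu$,

$$x^Ts=\mu\,e^Tw\le p^2(1-1/p)^j\,n\mu^0 .$$

Thus $O(p\log(pn\mu^0/\varepsilon))$ stages suffice, and we have proved the main result.

**Theorem 3.1** Let $(Q,R)\in P_*(\kappa)$ with $\kappa$ known. Let $\alpha,\beta\ge0$ with $\alpha+\beta>0$ be given, and let

$$r=\operatorname{rank}(Q\,\mathrm{diag}(\beta)+R\,\mathrm{diag}(\alpha))\ge1 .$$

Suppose that the starting point satisfies (6) and that $0<\varepsilon\le n\mu^0$. Then the algorithm in Figure 1 keeps all iterates strictly feasible and reaches $x^Ts\le\varepsilon$ within

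$$O\Big(r\sqrt{1+\kappa}\;p^{18}\log\frac{p\,n\mu^0}{\varepsilon}\Big)$$

iterations, where $p=O(\log(2n(1+\kappa)))$. After $O(n^3)$ preprocessing, it uses

$$O\Big(\min\{r^{7/6},\,r^{2/3}n^{1/3}\}\sqrt{1+\kappa}\;p^{19}\log\frac{p\,n\mu^0}{\varepsilon}\Big)$$

solves in total, each costing $O(nr^2)$ operations.

### 4. Concluding Remarks and Further Research

For $P_*(\kappa)$-HLCPs of coupling rank $r$, the factor $(1+\kappa)\sqrt n$ in the iteration bound of [1] can be replaced by $r\sqrt{1+\kappa}$, up to logarithms. If every linear system is counted, the factor is at most $r^{7/6}\sqrt{1+\kappa}$.

The result is theoretical, and we report no numerical experiments. The constants and the powers of $p$ have not been optimized. We claim no gain when those powers, which involve $\log(1+\kappa)$, outweigh the polynomial saving.

Two questions remain open. The first is whether the factor $\nu^{1/3}$ in Lemma 1.6 can be removed. The second is whether $\tilde O(\sqrt{(1+\kappa)r})$ solves per halving of the gap suffice, which would fully extend the bound of Lee and Sidford.
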